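# The sharp Hölder exponent 2/3 for weakly continuous extensions of variational inequality mappings from boxes in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgradient extragradient methods evaluate the mapping of a variational inequality at infeasible points, and their analysis may require it to be Lipschitz and sequentially weakly continuous on the whole space. We determine how much of this requirement can be met when the two properties are known only on the feasible set $C=\{x\in L^2(0,1):a\le x\le b\}$, where $a\in L^2$ and $a<b\le+\infty$. If $b\in L^2$, there is always a sequentially weakly continuous extension that is Hölder continuous with exponent $2/3$. This exponent is optimal, even for strongly monotone mappings. If $b\notin L^2$, as in complementarity problems, some strongly monotone mapping with the two properties has no sequentially weakly continuous extension that is uniformly continuous on bounded sets.

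**Keywords:** variational inequality; subgradient extragradient method; sequential weak continuity; Lipschitz extension; box constraints

**Mathematics Subject Classification:** 47J20, 46T20, 54C20, 60G44

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and a mapping $F:C\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\Omega$ for the set of Minty solutions, that is, of those $z\in C$ with $\langle F(y),y-z\rangle\ge0$ for all $y\in C$.

The extragradient method of Korpelevich [1] uses $F$ only on $C$. Censor et al. [2] replaced its second projection by a projection onto a half-space, so their iterates may leave $C$. The same happens in inertial variants, such as those that Tan et al. [3] applied to optimal control.

Recently, Zhu et al. [4] studied the iteration

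$$y_n=P_C(t_n-\lambda_nF(t_n)),\qquad x_{n+1}=P_{T_n}(t_n-\lambda_nF(y_n)),\tag{1.2}$$

where $T_n\supset C$ is a half-space and $t_n$ is built from two inertial terms. Their conditions are:

- (A1) $\Omega\ne\emptyset$;
- (A2) $y\in C$, $z\in\Omega$ and $\langle F(y),y-z\rangle=0$ together imply $y\in\Omega$;
- (A3) on all of $H$, the mapping $F$ is Lipschitz and sequentially weakly continuous.

The problem and the first two conditions involve $F$ only on $C$. Condition (A3) also concerns its other values, which are ours to choose. This freedom is already needed in [4, Example 4.3], where $F(x)=(5-\|x\|)x$ is Lipschitz on the feasible ball but grows quadratically. In finite dimensions one can pass to $F\circ P_C$. In infinite dimensions $P_C$ need not be weakly continuous, and the following question arises.

*If the two properties in (A3) hold on $C$, how regular can a sequentially weakly continuous extension of $F$ to $H$ be?*

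The closest published results known to us are these. Kirszbraun's theorem [5] preserves the Lipschitz constant but gives no weak continuity. Matoušková [6] extended bounded real-valued functions from weakly closed subsets of reflexive spaces, keeping both weak and Lipschitz continuity. Benyamini [7] constructed retractions onto dual unit balls that are both weak* continuous and uniformly continuous, and Kim and Lee [8] developed this further. For the unit ball of $\ell^2$, composition with such a retraction gives a $1/2$-Hölder extension. These results do not settle the question for vector-valued mappings under pointwise constraints in $L^2$, where the feasible set has empty interior.

In this paper, we answer the question for $C=\{x\in L^2(0,1):a\le x\le b\}$ with $a\in L^2$ and $a<b\le+\infty$. If $b\in L^2$, the optimal modulus of continuity has exact order $\delta^{2/3}$ (Theorems 3.1 and 3.2). If $b\notin L^2$, even uniform continuity on bounded sets can be impossible (Theorem 3.3). The mappings in both lower bounds are strongly monotone and satisfy (A1) and (A2).

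The upper bound uses martingale transforms driven by a running maximum, a device familiar from Azéma and Yor [9]. The lower bound uses a logarithmic multiplier on a binary tree, reminiscent of the map of Kalton and Peck [10].

## 2. Preliminaries

From now on $H=L^2(0,1)$, and inequalities between functions hold almost everywhere. Put $[a,b]=\{x\in H:a\le x\le b\}$, $H_+=[0,+\infty]$ and $s_+=\max\{s,0\}$.

**Definition 2.1.** A mapping $T$ is called *weakly continuous* if $x_n\rightharpoonup x$ in its domain implies $T(x_n)\rightharpoonup T(x)$. It is *$\mu$-strongly monotone* if $\langle T(x)-T(y),x-y\rangle\ge\mu\|x-y\|^2$ on its domain.

Thus weak continuity is always meant sequentially. It is preserved by compositions and uniform limits. For a mapping bounded on bounded sets, it suffices to test it against vectors whose closed span contains the range.

The first lemma is a softened form of Benyamini's retraction.

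**Lemma 2.1.** *On a separable Hilbert space, for each $\rho>0$ there is a weakly continuous $5$-Lipschitz self-mapping $\Theta_\rho$ such that $\|\Theta_\rho(x)\|\le2\rho$ for all $x$, and $\Theta_\rho(x)=x$ for $\|x\|\le\rho$.*

*Proof.* By scaling, take $\rho=1$. In an orthonormal basis, let

$$\Theta_1(x)_j=\alpha_jx_j,\qquad \alpha_j=\min\Big\{1,\big(2-(x_1^2+\dots+x_j^2)^{1/2}\big)_+\Big\}.$$

This mapping fixes the unit ball, and $\sum_{\alpha_j>0}x_j^2\le4$ gives the norm bound. Each coordinate depends continuously on finitely many coordinates of $x$, which gives weak continuity. For a second point $x'$,

$$\alpha_jx_j-\alpha_j'x_j'=\min\{\alpha_j,\alpha_j'\}(x_j-x_j')+(\alpha_j-\alpha_j')_+x_j-(\alpha_j'-\alpha_j)_+x_j'.$$

Since $|\alpha_j-\alpha_j'|\le\|x-x'\|$, the three sequences on the right have norms at most $\|x-x'\|$, $2\|x-x'\|$ and $2\|x-x'\|$. □

The next lemma is a form of Doob's maximal inequality.

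**Lemma 2.2.** *Let $V$ be finite, and let $v\in Q_v\subset V$ for each $v\in V$. Suppose any two of the sets $Q_v$ are nested or disjoint. Then, for all $s,\xi\in\mathbb R^V$,*

$$\sum_{v}s_v^2\left(\frac{\sum_{w\in Q_v}|s_w\xi_w|}{1+\sum_{w\in Q_v}s_w^2}\right)^2\le4\sum_v\xi_v^2.$$

*Proof.* Let $\mu(\{w\})=s_w^2$ and $f(w)=|\xi_w/s_w|$, with $f(w)=0$ if $s_w=0$. Let $Mf(v)$ be the largest $\mu$-average of $f$ over a set of the family containing $v$, averages over null sets being zero. The left side is at most $\int(Mf)^2d\mu$.

For $\lambda>0$, the set $\{Mf>\lambda\}$ is a disjoint union of sets on which the average exceeds $\lambda$. Hence $\lambda\mu\{Mf>\lambda\}\le\int_{\{Mf>\lambda\}}f\,d\mu$. Integration in $\lambda$ gives $\int(Mf)^2d\mu\le2\int f\,Mf\,d\mu$. By the Cauchy–Schwarz inequality, $\int(Mf)^2d\mu\le4\int f^2d\mu\le4\sum_v\xi_v^2$. □

**Lemma 2.3.** *For $0\ne w\in H_+$ there is a linear isometry $J_w:H\to H$ whose values vanish on $\{w=0\}$, such that $J_w$ and $J_w^*$ preserve $H_+$ and $\|w\|J_w[0,1]\subset[0,w]$. If $w>0$, then $J_w$ is onto and this inclusion is an equality.*

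*Proof.* Put $\Phi(s)=\|w\|^{-2}\int_0^sw^2$ and $J_wx=\|w\|^{-1}w\cdot(x\circ\Phi)$. Since $\Phi$ carries $\|w\|^{-2}w^2\,ds$ to Lebesgue measure, $J_w$ is an isometry. It preserves $H_+$, and so does its adjoint because $H_+$ is self-dual. The inclusion is immediate. If $w>0$, then $\Phi$ is a homeomorphism and the formula can be inverted. □

We also use the following facts [11, Chapters II, IV and V]. In the usual filtration $(\mathcal F_t)$ of a Brownian motion, the martingale $X_t=\mathbb E[\xi\mid\mathcal F_t]$ of a square integrable $\xi$ has a continuous version, and $\mathbb E\sup_tX_t^2\le4\mathbb E\xi^2$. The process $X^2-\langle X\rangle$ is a uniformly integrable martingale. For bounded predictable $A$, we have $\mathbb E(\int A\,dX)^2=\mathbb E\int A^2d\langle X\rangle$.

## 3. Main result

Throughout this section, $C=[a,b]$, where $a\in H$, $b$ is measurable and $a<b\le+\infty$. When $b\in H$, we put $D=\|b-a\|$. We consider the following restriction of (A3):

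- (B) $F:C\to H$ is $L$-Lipschitz and weakly continuous on $C$, with $L>0$.

**Remark 3.1.** If $F$ satisfies (B) and is $\mu$-strongly monotone with $\mu>0$, then (1.1) has a unique solution $z$, and $\langle F(y),y-z\rangle\ge\mu\|y-z\|^2$ on $C$. Hence $\Omega=\{z\}$, and (A1) and (A2) hold.

We begin with a weakly continuous substitute for the projection onto a box.

**Lemma 3.1.** *For $0<\eta\le1$ there is a weakly continuous, $13\eta^{-1/2}$-Lipschitz mapping $\pi_\eta:H\to[-1,1]$ such that $\pi_\eta(x)=x/(1+\eta)$ for all $x\in[-1,1]$.*

*Proof.* Let $\beta$ be a Brownian motion. Set $\tau_0=0$ and

$$\tau_{j+1}=\inf\{t>\tau_j:|\beta_t-\beta_{\tau_j}|=1\},\qquad\varepsilon_j=\beta_{\tau_{j+1}}-\beta_{\tau_j}\quad(j\ge0).$$

The $\varepsilon_j$ are independent symmetric signs, so $U=\sum_{j\ge1}2^{-j-1}(1+\varepsilon_j)$ is uniform on $(0,1)$. The formula $\Gamma x=\varepsilon_0x(U)$ defines an isometry from $H$ into $L^2(\mathbb P)$. It also preserves $L^1$ norms, so $\Gamma^*$ does not increase $L^\infty$ norms.

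For $x\in H$, let $X_t=\mathbb E[\Gamma x\mid\mathcal F_t]$ and $X_t^*=\max_{s\le t}|X_s|$. Then $X_0=0$ and $X_\infty=\Gamma x$. Define

$$A_t=\min\Big\{1,\frac{(1+\eta-X_t^*)_+}{\eta}\Big\},\qquad Y(x)=\int_0^\infty A_t\,dX_t,\qquad\pi_\eta(x)=\frac{\Gamma^*Y(x)}{1+\eta}.$$

**Step 1: range.** The process $A$ is continuous and nonincreasing, with $A_0=1$. Integration by parts gives

$$\int_0^tA_s\,dX_s=A_tX_t+\int_0^tX_s\,d(-A_s).$$

The right side is an average of values of $X$ of modulus at most $1+\eta$. Thus $\pi_\eta(x)\in[-1,1]$. If $|x|\le1$, then $A\equiv1$, so $Y(x)=\Gamma x$ and $\pi_\eta(x)=x/(1+\eta)$.

**Step 2: Lipschitz constant.** Let primes refer to a second point $x'$, and put $Z=X-X'$ and $M=\sup_t|Z_t|$. Then

$$Y(x)-Y(x')=\int\min\{A,A'\}\,dZ+\int(A-A')_+\,dX-\int(A'-A)_+\,dX'.\tag{3.1}$$

The first term has $L^2$ norm at most $\|x-x'\|$. For the second, fix $0<\lambda<1$ and set

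$$\sigma=\inf\{t:|X_t'|\ge1,\ |Z_t|\ge\lambda\eta\},\qquad\zeta=\inf\{t:|X_t|\ge1+\eta\}.$$

Suppose $A_t-A_t'>\lambda$. Then $t<\zeta$, $(X')_t^*>1$ and $(X')_t^*-X_t^*>\lambda\eta$. A time at which $(X')_t^*$ is attained therefore satisfies both conditions defining $\sigma$. Hence $\sigma\le t<\zeta$.

On $\{\sigma<\zeta\}$ we have $M\ge\lambda\eta$ and $1-M\le|X_\sigma|\le1+\eta$, so

$$X_\zeta^2-X_\sigma^2\le(1+\eta)^2-X_\sigma^2\le4(\eta+M).$$

By optional stopping,

$$\mathbb E\int\mathbf 1_{\{A-A'>\lambda\}}\,d\langle X\rangle\le\mathbb E\big[X_\zeta^2-X_{\sigma\wedge\zeta}^2\big]\le4\,\mathbb E\big[(\eta+M)\mathbf 1_{\{M\ge\lambda\eta\}}\big].$$

Multiplying by $2\lambda$ and integrating over $(0,1)$, we obtain

$$\mathbb E\int(A-A')_+^2\,d\langle X\rangle\le4\,\mathbb E\big[(\eta+M)\min\{1,M/\eta\}^2\big]\le\frac8\eta\,\mathbb EM^2\le\frac{32}\eta\|x-x'\|^2.$$

The third term in (3.1) is symmetric to the second. The Lipschitz constant is thus at most $1+2\sqrt{32/\eta}\le13\eta^{-1/2}$.

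**Step 3: weak continuity.** Let $P_j$ be the orthogonal projection onto the functions constant on the dyadic intervals of length $2^{-j}$. The signs $\varepsilon_0,\dots,\varepsilon_j$ are $\mathcal F_{\tau_{j+1}}$-measurable, and the later signs are independent of $\mathcal F_{\tau_{j+1}}$. Hence $X_{\tau_{j+1}}=\Gamma P_jx$, and $X$ stopped at $\tau_{j+1}$ is the martingale associated with $P_jx$. Consequently,

$$\mathbb E[Y(x)\mid\mathcal F_{\tau_{j+1}}]=Y(P_jx).$$

For $e\in P_jH$, the variable $\Gamma e$ is $\mathcal F_{\tau_{j+1}}$-measurable, so $\langle\pi_\eta(x),e\rangle=\langle\pi_\eta(P_jx),e\rangle$. This function of $x$ is weakly continuous because $P_j$ has finite rank. Such vectors $e$ are dense and $\pi_\eta$ is bounded, so $\pi_\eta$ is weakly continuous. □

**Theorem 3.1.** *If $b\in H$ and $F$ satisfies (B), then $F$ has a weakly continuous extension $\widetilde F:H\to H$ with*

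$$\|\widetilde F(x)-\widetilde F(y)\|\le410\,L\,D^{1/3}\|x-y\|^{2/3},\quad\forall x,y\in H.$$

*Proof.* By Lemma 2.3, the affine bijection $S(x)=\frac{a+b}2+\frac D2J_{b-a}x$ maps $[-1,1]$ onto $C$ and multiplies distances by $D/2$. It therefore suffices to prove the bound $410L\|x-y\|^{2/3}$ for $C=[-1,1]$.

For $k\ge0$, put $F_k=F\circ\pi_{4^{-k}}$ and $\Delta_k=F_{k+1}-F_k$. By Lemma 3.1, $\Delta_k$ is weakly continuous and $39L2^k$-Lipschitz on $H$, and $\|\Delta_k\|\le L4^{-k}$ on $C$. Define

$$\widetilde F=F_0+\sum_{k\ge0}\Theta_{L4^{-k}}\circ\Delta_k.\tag{3.2}$$

The series converges uniformly, so $\widetilde F$ is weakly continuous. On $C$ the truncations have no effect, and (3.2) telescopes to $\lim_kF(x/(1+4^{-k}))=F(x)$.

Let $0<\delta=\|x-y\|\le1$, and choose $j\ge0$ with $8^{-j-1}<\delta\le8^{-j}$. By Lemma 2.1,

$$\frac{\|\widetilde F(x)-\widetilde F(y)\|}{L}\le13\delta+195\,\delta\sum_{k\le j}2^k+4\sum_{k>j}4^{-k}\le\Big(13+390+\frac{16}3\Big)\delta^{2/3}.$$

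For $\delta>1$, the left side is at most $2+16/3$. □

We now turn to the lower bounds. We construct a mapping on $H_+$ whose values reveal a branch of a binary tree. It reads the branch from a small component of $x$ that positivity forces to be present. Once that component is removed, a weakly continuous mapping has to guess each turn of the branch before it can see it.

**Construction.** Fix $0<d\le10^{-4}$ and an even integer $N$ with $\log N\ge d^{-1/2}$, and put $r=d/N$. Let $V$ be the set of words in the letters $0,1$ of length less than $N$, including the empty word. For $v\in V$, set

$$Q_v=\{v\}\cup\{w\in V:w\text{ begins with }v1\}.$$

If $w$ begins with $v1$, then $Q_w\subset Q_v$. If $w$ begins with $v0$, or if neither word is a prefix of the other, then $Q_v\cap Q_w=\emptyset$. So Lemma 2.2 applies.

Choose jointly independent subsets $R_v$ and $B_{v,n}$ of $(0,1)$, for $v\in V$ and $n\in\mathbb N$, with measures $r$ and $d$, respectively. Put

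$$g_v=\mathbf 1_{R_v}-r,\qquad h_{v,n}=\mathbf 1_{R_v}(\mathbf 1_{B_{v,n}}-d).$$

These functions and the constant $1$ are mutually orthogonal, with $\|g_v\|^2=r(1-r)$ and $\|h_{v,n}\|^2=rd(1-d)=:\kappa^2$. Define

$$m(x)=\frac{\langle x,1\rangle}{d},\qquad s_v(x)=\frac{\langle x,g_v\rangle}{dr(1-r)},\qquad u_{v,n}(x)=\frac{\langle x,h_{v,n}\rangle}{\kappa^2}.$$

Bessel's inequality and $r\le d$ give

$$d|m(x)|\le\|x\|,\qquad\kappa\|u(x)\|_{\ell^2}\le\|x\|,\qquad\kappa\|s(x)\|_{\ell^2}\le d^{-1/2}\|x\|.\tag{3.3}$$

Since $h_{v,n}\le(1-d)\mathbf 1_{R_v}$, we also have

$$u_{v,n}(x)\le(1-r)s_v(x)+m(x),\quad\forall x\in H_+.\tag{3.4}$$

Finally, with $\chi(s)=(1-|16s-2|)_+$, set

$$p_v(x)=\Theta_1\Big(\big((2u_{v,n}(x)-1)_+\big)_{n\in\mathbb N}\Big)\in\ell^2,\qquad q_v(x)=\min\left\{1,\frac{\log\big(1+\sum_{w\in Q_v}s_w(x)^2\big)}{\log N}\right\},$$

$$W(x)=\sum_{v,n}q_v(x)\,p_v(x)_n\,h_{v,n},\qquad G_d(x)=\chi(m(x))\,\Theta_d(W(x)).\tag{3.5}$$

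**Lemma 3.2.** *The mapping $G_d$ is weakly continuous and $250$-Lipschitz on $H_+$. Moreover, $\|G_d\|\le2d$, and $G_d(x)=0$ unless $d/16<\langle x,1\rangle<d/4$.*

*Proof.* The mappings $p_v$ and $q_v$ are bounded and weakly continuous, and $V$ is finite. So only the Lipschitz bound needs an argument.

Consider the convex set $K=\{x\in H_+:m(x)\le1/4\}$. If $x\in K$ and $p_v(x)\ne0$, then $u_{v,n}(x)>1/2$ for some $n$, and (3.4) gives $s_v(x)>1/4$. Since $\|p_v\|\le2$, it follows that

$$\|p_v(x)\|\le8|s_v(x)|,\quad\forall x\in K.\tag{3.6}$$

Let $x$ move along a segment in $K$ with constant velocity $\xi$. Along it, $p_v$, $q_v$ and $W$ are Lipschitz curves, and dots denote their almost everywhere derivatives. We have

$$\|\dot p_v\|\le10\Big(\sum_nu_{v,n}(\xi)^2\Big)^{1/2},\qquad|\dot q_v|\le\frac2{\log N}\cdot\frac{\sum_{w\in Q_v}|s_w(x)s_w(\xi)|}{1+\sum_{w\in Q_v}s_w(x)^2}.$$

By (3.3), (3.6) and Lemma 2.2,

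$$\|\dot W\|\le\kappa\Big(\sum_v\|\dot p_v\|^2\Big)^{1/2}+\kappa\Big(\sum_v\|p_v\|^2\dot q_v^2\Big)^{1/2}\le10\|\xi\|+\frac{32\kappa\|s(\xi)\|_{\ell^2}}{\log N}\le42\|\xi\|.$$

Thus $W$ is $42$-Lipschitz on $K$. The Lipschitz constant of $G_d$ on $K$ is then at most $5\cdot42+2d\cdot16/d=242$. Since $G_d$ vanishes where $m\ge1/4$, splitting a segment at $m=1/4$ extends this bound to $H_+$. □

**Lemma 3.3.** *For every weakly continuous $T:H\to H$, there are $y\in H$ and $z\in[0,1]$, both of norm at most $2d$, such that*

$$\frac d{16}<\langle z,1\rangle<\frac d4,\qquad\|y-z\|\le2d^{3/2},\qquad\|T(y)-G_d(z)\|\ge\frac d{10}.$$

*Proof.* We choose words $v_k$, integers $n_k$ and letters $\epsilon_k$ for $k=1,\dots,N$, and write

$$h_k=h_{v_k,n_k},\qquad y_k=\frac d8+\sum_{i\le k}h_i,\qquad c_k(\cdot)=\kappa^{-2}\langle T(\cdot),h_k\rangle.$$

Let $v_1$ be the empty word. Given $v_k$, the sequence $(h_{v_k,n})_n$ is weakly null. We can therefore choose $n_k$ so that

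$$|c_i(y_k)-c_i(y_{k-1})|\le\frac1{20N},\quad\forall i<k.$$

Let $\epsilon_k=1$ if $c_k(y_k)\le1/2$, and $\epsilon_k=0$ otherwise. If $k<N$, put $v_{k+1}=v_k\epsilon_k$. The point $y=y_N$ then satisfies

$$|c_k(y)-c_k(y_k)|\le1/20,\quad k=1,\dots,N.\tag{3.7}$$

Let $\Sigma=\sum_k\mathbf 1_{R_{v_k}\cap B_{v_k,n_k}}$. Since $Nr=d$,

$$x:=y+d\sum_kg_{v_k}=\frac d8-d^2+\Sigma\in H_+,\qquad\|x-y\|\le d^{3/2}.$$

At $x$ we have $m=1/8$ and $s_{v_k}=u_{v_k,n_k}=1$, while all other $s_v$ and $u_{v,n}$ vanish. Hence $W(x)=\sum_kq_{v_k}(x)h_k$. Its norm is at most $\kappa\sqrt N\le d$, so $G_d(x)=W(x)$.

The sum $\sum_{w\in Q_{v_k}}s_w(x)^2$ equals $1$ if $\epsilon_k=0$, and $N-k+1$ if $\epsilon_k=1$. Let $k\le N/2$. Since $\log N\ge100$, we get $q_{v_k}(x)\le1/5$ in the first case and $q_{v_k}(x)\ge4/5$ in the second. The choice of $\epsilon_k$ and (3.7) give $|c_k(y)-q_{v_k}(x)|\ge1/4$ in both cases. By Bessel's inequality,

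$$\|T(y)-G_d(x)\|\ge\frac\kappa4\sqrt{\frac N2}\ge\frac d6.\tag{3.8}$$

Now take $z=\min\{x,1\}$. The function $\Sigma$ counts $N$ independent events, each of measure $d^2/N$. So $\{\Sigma\ge1\}$ has measure at most $d^2$, and $\int(\Sigma-1)_+^2\le\int\Sigma(\Sigma-1)\le d^4$. From

$$0\le x-z\le(\Sigma-1)_++\frac d8\mathbf 1_{\{\Sigma\ge1\}}$$

we get $\|x-z\|\le2d^2$. Together with $\langle x,1\rangle=d/8$ and $\|y\|\le9d/8$, this gives the stated bounds on $\langle z,1\rangle$, $\|y-z\|$ and the norms. Finally, (3.8) and Lemma 3.2 yield $\|T(y)-G_d(z)\|\ge d/6-500d^2\ge d/10$. □

**Theorem 3.2.** *There are absolute constants $c,\delta_0>0$ with the following property. If $b\in H$, there is a $\frac12$-strongly monotone $F$ satisfying (B) with $L=\frac32$ such that, for every weakly continuous $T:H\to H$ and every $0<\delta\le\delta_0D$, some $y\in H$ and $z\in C$ satisfy*

$$\|y-z\|\le\delta,\qquad\|T(y)-F(z)\|\ge cD^{1/3}\delta^{2/3}.\tag{3.9}$$

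*In particular, no weakly continuous extension of $F$ to $H$ is Hölder continuous with an exponent greater than $2/3$.*

*Proof.* By Lemma 2.3 we may assume $C=[0,1]$, since an example $F$ on this box transfers to $[a,b]$ as the mapping $a+DJ_{b-a}x\mapsto DJ_{b-a}F(x)$.

Let $d_i=4^{-i}$ and $G=\sum_{i\ge7}G_{d_i}$. By Lemma 3.2 the series converges uniformly, and at each point at most one term is nonzero. So $G$ is weakly continuous and $500$-Lipschitz on $H_+$. The mapping $F(x)=x+G(x)/1000$ is therefore $\frac12$-strongly monotone and satisfies (B) with $L=\frac32$.

For small $\delta$, choose $i\ge7$ with $2d_i^{3/2}\le\delta<16d_i^{3/2}$. Apply Lemma 3.3 with $d=d_i$ to $T'=1000(T-I)$. The resulting points satisfy $\|y-z\|\le\delta$ and $G(z)=G_{d_i}(z)$. Hence

$$\|T(y)-F(z)\|\ge\frac{\|T'(y)-G(z)\|}{1000}-\delta\ge\frac{d_i}{10^4}-\delta\ge\frac{\delta^{2/3}}{64000}-\delta.$$

This proves (3.9) with $c=10^{-5}$ and a small enough $\delta_0$. If $T$ extends $F$, then $F(z)=T(z)$, which gives the last assertion. □

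**Theorem 3.3.** *If $b\notin H$, there is a $\frac12$-strongly monotone $F$ satisfying (B) with $L=\frac32$ and having the following property. For every $\rho>0$ and every weakly continuous $T:H\to H$ that is uniformly continuous on $\{x:\|x-a\|\le\rho\}$,*

$$\sup\{\|T(z)-F(z)\|:z\in C,\ \|z-a\|\le\rho\}\ge\frac\rho{20000}.\tag{3.10}$$

*In particular, no weakly continuous extension of $F$ to $H$ is uniformly continuous on any ball centered at $a$.*

*Proof.* By translation, assume $a=0$. Enumerate as $(\rho_i,d_i)$ all pairs of positive rationals with $d_i\le10^{-4}$, and put $\lambda_i=\rho_i/(2d_i)$.

There are disjointly supported $w_i\in[0,b]$ with $\|w_i\|=\lambda_i$. Indeed, if $\{b=+\infty\}$ has positive measure, split it into countably many sets of positive measure. Otherwise, since $b\notin H$, we can choose $k_1<k_2<\cdots$ with $\|b\mathbf 1_{\{k_i<b\le k_{i+1}\}}\|\ge\lambda_i$ and scale these functions down.

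The isometries $J_i=J_{w_i}$ have orthogonal ranges. On $H_+$, define

$$G(x)=\sum_i\lambda_iJ_i\,G_{d_i}(\lambda_i^{-1}J_i^*x).$$

We have $G_{d_i}(0)=0$ and $\sum_i\|J_i^*\xi\|^2\le\|\xi\|^2$ for all $\xi\in H$. So the series converges and $G$ is $250$-Lipschitz. Each of its orthogonal components is weakly continuous, and hence so is $G$. Put $F(x)=x+G(x)/1000$ on $C$.

It suffices to prove (3.10) for rational $\rho$. Let $T'=1000(T-I)$ and take $i$ with $\rho_i=\rho$. Apply Lemma 3.3 with $d=d_i$ to the mapping $x\mapsto\lambda_i^{-1}J_i^*T'(\lambda_iJ_ix)$, and let $y_i,z_i$ be the images under $\lambda_iJ_i$ of the resulting points. Then $z_i\in[0,w_i]\subset C$, both points have norm at most $\rho$, and

$$\|y_i-z_i\|\le\rho\sqrt{d_i},\qquad\|T'(y_i)-G(z_i)\|\ge\frac{\lambda_id_i}{10}=\frac\rho{20}.$$

Let $d_i\to0$ with $\rho_i=\rho$ fixed. Uniform continuity gives $\|T'(y_i)-T'(z_i)\|\to0$. Since $T-F=(T'-G)/1000$ on $C$, (3.10) follows. □

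For a bounded box, (A3) can be restored by allowing a small error on $C$. The next result gives the exact order of the resulting Lipschitz constant.

**Corollary 3.1.** *Let $b\in H$.*

(i) *If $F$ satisfies (B) and $0<\eta\le1$, there is a weakly continuous, $13L\eta^{-1/2}$-Lipschitz $T:H\to H$ with $\sup_C\|T-F\|\le LD\eta$.*

(ii) *For the mapping $F$ of Theorem 3.2 and all sufficiently small $\eta>0$, every weakly continuous $L'$-Lipschitz $T:H\to H$ with $\sup_C\|T-F\|\le D\eta$ has $L'\ge(c/2)^{3/2}\eta^{-1/2}$.*

*Proof.* For (i), take $T=F\circ S\circ\pi_\eta\circ S^{-1}$, with $S$ as in the proof of Theorem 3.1. For (ii), inequality (3.9) gives $L'\delta+D\eta\ge cD^{1/3}\delta^{2/3}$, and we take $\delta=D(2\eta/c)^{3/2}$. □

**Remark 3.2.** By Remark 3.1, the problems in Theorems 3.2 and 3.3 satisfy (A1), (A2) and (B), yet no choice of values outside $C$ makes (A3) true. This is a statement about the scope of (A3) and does not assert that (1.2) diverges. An analysis that needs Lipschitz continuity on $H$ but weak continuity only on $C$ avoids the obstruction, because $F\circ P_C$ has those two properties.

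## 4. Examples

**Example 4.1.** Let $C=[0,1]$, the set of controls with values between $0$ and $1$. The Rademacher functions satisfy $r_n\rightharpoonup0$, whereas $P_C(r_n)=(1+r_n)/2\rightharpoonup1/2$. Thus $F\circ P_C$ fails to be weakly continuous even when $F$ is the identity. Theorem 3.1 supplies a weakly continuous $2/3$-Hölder extension of every $F$ satisfying (B). On this set, the weaker form of (A3) that asks for uniform continuity in place of Lipschitz continuity can therefore always be arranged.

**Example 4.2.** For $C=H_+$, problem (1.1) is the complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad\langle F(x),x\rangle=0.$$

By Theorem 3.3, that weaker form of (A3) cannot always be arranged here, even if a sufficiently small uniform error in $F$ is allowed on the feasible points of the unit ball.

**Example 4.3.** Let $a=0$ and $b(s)=s^{-\gamma}$ with $\gamma\ge0$. The optimal Hölder exponent is $2/3$ for every $\gamma<1/2$. For every $\gamma\ge1/2$, uniform continuity on bounded sets can fail.

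## 5. Conclusions

We studied whether Lipschitz continuity and sequential weak continuity can be carried together from a feasible set $[a,b]\subset L^2(0,1)$, with $a\in L^2$ and $a<b\le+\infty$, to the whole space. When $b\in L^2$, a weakly continuous extension with Hölder exponent $2/3$ always exists, and no larger exponent is possible in general. When $b\notin L^2$, some strongly monotone mapping loses uniform continuity on bounded sets under every weakly continuous extension. For these feasible sets, (A3) is therefore strictly stronger than its restriction to $C$, even when the mapping may be redefined outside $C$.
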